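# Exactly unbiased estimation in Gaussian fractionally integrated models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bias corrections for fractionally integrated models are approximate. We ask whether the bias can be removed altogether in the Gaussian type-II model with zero pre-sample values, unknown variance and an unknown level or polynomial trend. The answer depends on how the short-run dynamics are parametrised. If the model has at least one ARMA coefficient, then the memory parameter has no unbiased estimator, at any sample size and on any open set of parameter values. The opposite holds in the purely fractional model and with Bloomfield's exponential dynamics of any fixed order. For every sample size above a parameter-free threshold, we construct an estimator of the memory and short-run parameters that is exactly unbiased at all their real values. Its covariance matrix attains the Cramér–Rao bound asymptotically. Consequently, in heterogeneous Gaussian panels of fixed and sufficient length, with parameters in a compact ball, the average memory parameter can be estimated at the root-$N$ minimax rate under exponential dynamics but not under ARMA dynamics.

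## 1 Introduction

Parametric models of fractional integration are usually estimated by Gaussian maximum likelihood or by conditional sum of squares (CSS). Their first-order theory is well understood. Hualde and Robinson (2011) and Hualde and Nielsen (2020) cover stationary and non-stationary type-II models, and Takabatake, Yu and Zhang (2025) treat exact maximum likelihood with an unknown mean. In short series, however, these estimators are markedly biased, especially when the level has to be estimated; see Chung and Baillie (1993) and Cheung and Diebold (1994).

Several remedies have been developed. An and Bloomfield (1993) modify the profile likelihood, and Smith, Sowell and Zin (1997) correct the bias by simulation. Lieberman and Phillips (2004, 2005) and Johansen and Nielsen (2016) derive higher-order expansions. The closest work to ours is Kılınç and Massmann (2026). They split the bias of the CSS estimator into a part caused by the unknown level and an intrinsic part of order $T^{-1}$. Their modified CSS (MCSS) estimator removes the first part, and a plug-in correction reduces the remainder to $o(T^{-1})$.

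None of these methods is shown to give an expectation equal to the parameter at a finite $T$. This matters when estimates from many series are averaged, since averaging reduces variance but leaves bias in place. To the best of our knowledge, it has not been determined whether the bias can be removed completely when the level and variance are unknown, or what doing so would cost in precision. This paper answers both questions, under Gaussian errors, for the two families of short-run dynamics discussed by Kılınç and Massmann (2026): ARMA models and the exponential model of Bloomfield (1973).

We obtain three results. First, in an ARFIMA$(p_1,d,p_2)$ model with $p_1+p_2\geq1$, neither $d$ nor any ARMA coefficient has an unbiased estimator. Secondly, and this is the main result, in the purely fractional and exponential models the memory and short-run parameters have an exactly unbiased and asymptotically efficient estimator. It allows for a polynomial trend and for every real $d$, including $d=1/2$. Thirdly, the same distinction decides whether average memory can be estimated at the root-$N$ rate in a heterogeneous panel of fixed length.

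These are results about what is attainable. The efficient estimator is obtained through approximation arguments whose constants we do not optimise, and we make no claim about its variance at moderate sample sizes.

Section 2 states the results, outlines the construction and relates it to earlier methods. Section 3 lists open questions. The proofs are in the appendix.

## 2 Exactly unbiased estimation

### 2.1 The model

Let $L$ be the lag operator and let $\Delta_+^{-d}$ be the operator $(1-L)^{-d}$ truncated at $t=1$. We observe
$$x_t=\mu(t)+\Delta_+^{-d}u_t,\qquad u_t=\omega(L;\varphi)\epsilon_t,\qquad t=1,\dots,T. \tag{2.1}$$

**Assumption 2.1.** The errors $\epsilon_t$ are independent $N(0,\sigma^2)$ for $t\geq1$, with $\sigma>0$ unknown, and $\epsilon_t=0$ for $t\leq0$.

**Assumption 2.2.** The trend $\mu(t)$ is an unknown polynomial of degree less than a known integer $r_0\geq1$.

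An unknown level corresponds to $r_0=1$. The short-run dynamics are either of ARMA type,
$$\omega(z;\varphi)=\frac{1+\alpha_1z+\dots+\alpha_{p_2}z^{p_2}}{1-\beta_1z-\dots-\beta_{p_1}z^{p_1}}, \tag{2.2}$$
or of exponential type, as in Beran (1993) and Robinson (1994),
$$\omega(z;\varphi)=\exp(\varphi_1z+\dots+\varphi_pz^p). \tag{2.3}$$
The purely fractional model is (2.3) with $p=0$. We write $\vartheta=(d,\varphi')'$ and $\eta=(\vartheta',\sigma)'$. Only finitely many lags enter (2.1), so the model is defined for all real $\vartheta$.

Some restriction on the error distribution is unavoidable. Suppose that $\epsilon_t=\pm1$ with probability $\delta/2$ each and $\epsilon_t=0$ otherwise. As $\delta\to0$, the mean of any statistic tends to a limit that does not depend on $d$. Hence no estimator of $d$ is unbiased under all centred i.i.d. errors with finite moments.

### 2.2 ARMA short-run dynamics

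**Theorem 2.1.** *Let $x_t$ be given by (2.1) and (2.2) with $p_1+p_2\geq1$, and let Assumptions 2.1 and 2.2 hold. Let $T\geq1$ and let $U$ be any non-empty open set of values of $\eta$. No statistic has a finite mean equal to $d$ at Lebesgue-almost every $\eta\in U$. The same is true for each ARMA coefficient, and it remains true if the trend is known.*

The cause is that an autoregressive unit root with memory $d-1$ gives the same process as no such root with memory $d$. This equivalence is a known source of weak identification; see Li, Phillips, Shi and Yu (2025). The usual compactness assumptions exclude it, but that does not help here. The set $U$ may be a small ball on which the model is stationary, invertible and identified. Unbiasedness on $U$ still extends analytically to the equivalent points.

### 2.3 Exponential short-run dynamics

Under (2.3), the transfer function is $\exp\{\vartheta'\ell(z)\}$, where
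$$\ell(z)=\big(-\log(1-z),\,z,\dots,z^p\big)'.$$
With the trend known, the score for $\vartheta$ and the limiting information matrix are
$$S_T=\sigma^{-2}\sum_{t=1}^T\epsilon_t\,\ell(L)\epsilon_t,\qquad A=\begin{pmatrix}\pi^2/6&a'\\ a&I_p\end{pmatrix},\qquad a=(1,\tfrac12,\dots,\tfrac1p)'.$$
Since $\operatorname{Var}(S_T)\preceq TA$, the Cramér–Rao inequality bounds the covariance matrix of any unbiased estimator from below by $A^{-1}/T$. The next theorem is our main result.

**Theorem 2.2.** *Let $x_t$ be given by (2.1) and (2.3) with $p\geq0$ fixed, and let Assumptions 2.1 and 2.2 hold. There are an integer $T_0=T_0(p,r_0)$ and estimators $\hat\vartheta_T$, $T\geq T_0$, invariant to the trend, with the following properties.*

*(i) For every $T\geq T_0$, $\vartheta\in\mathbb R^{p+1}$ and $\sigma>0$, the estimator has finite variance and*
$$E\hat\vartheta_T=\vartheta .$$

*(ii) For every compact $K\subset\mathbb R^{p+1}\times(0,\infty)$, as $T\to\infty$,*
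$$\sup_{\eta\in K}\;T\,E\big|\hat\vartheta_T-\vartheta-T^{-1}A^{-1}S_T\big|^2\to0 .$$
*In particular, $T\operatorname{Var}(\hat\vartheta_T)\to A^{-1}$ uniformly on $K$, and $\sqrt T(\hat\vartheta_T-\vartheta)\to_D N(0,A^{-1})$.*

The limiting distribution is that of the CSS and MCSS estimators. Thus both the unknown-level bias and the intrinsic bias can be removed entirely, at no first-order cost in mean squared error. In the purely fractional model, $E\hat d_T=d$ and $T\operatorname{Var}(\hat d_T)\to6/\pi^2$.

### 2.4 The construction

We difference the data to remove the trend, call the result $y_t$, and proceed in three steps.

The first step is exact but imprecise. It uses polynomials in the data whose conditional mean, given an initial segment, does not depend on that segment. For example, if $y_t=(1-L)^{-d}e_t$ starts at $t=0$, then
$$E(y_1^2+y_0y_1-2y_0y_2\mid e_0)=\sigma^2\quad\text{for every }d.$$
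Such polynomials yield linear operators $\mathcal M_j$ with $E(\mathcal M_jv)=\vartheta_jE(v)$ for smooth scale-invariant functions $v$ of the segment. Taking $v=1$ gives an unbiased estimator. Our bound on $\mathcal M_j$, however, grows exponentially with the length of the segment.

The second step achieves the root-$T$ rate. Define
$$(Wy)_t=(t+1)y_{t+1}-ty_{t-1},\qquad X_j(z)=(1-z^2)\frac{d\ell_j(z)}{dz}. \tag{2.4}$$
Each $X_j$ is a polynomial of degree $j$. The operator $W$ is skew-symmetric, so it rotates Gaussian innovations without changing their law. This gives a moment condition that is linear in $\vartheta$. We apply it to the CSS estimator of an auxiliary short-memory model. The remaining bias has the form $\sum_j\vartheta_jE(v_j)$, where the $v_j$ are small enough to absorb the exponential cost of $\mathcal M_j$.

The third step subtracts polynomial statistics whose mean is exactly zero. We show that there are enough of them to remove all inefficiency.

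### 2.5 Relationship with other approaches

If the trend is known, filtering by $\exp\{c'\ell(L)\}$ translates $\vartheta$ by $c$ in the exponential model. An integrable, scale-invariant and equivariant estimator then has a constant bias, which can be subtracted as in Pitman (1939). An unknown level defeats this argument because the filter does not map constants to constants. Log-scale regressions such as that of Veitch and Abry (1999) rest on a scaling law which (2.1) does not satisfy exactly.

Our construction draws on Gaussian integration by parts (Stein, 1981) and on the use of differential operators to generate unbiased estimators of zero (Wijsman, 1958). The operator $W$ is the classical generator of hyperbolic Möbius transformations on the Hardy space. The optimality theory for unbiased estimators goes back to Barankin (1949). Andrews and Armstrong (2017) combine exact unbiasedness with asymptotic efficiency in a Gaussian instrumental variables model. Liu and Brown (1993) prove non-existence results for singular problems, whereas the model in Theorem 2.1 may be regular throughout $U$.

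### 2.6 Heterogeneous panels

Robinson and Velasco (2015) study bias in fractional panels with common dynamics. With unit-specific dynamics, estimation of averages is closely tied to unbiased estimation from a single series; see van der Vaart (1991) and Lee (2026).

Consider $N$ independent series of length $T$, each following (2.1) under Assumptions 2.1 and 2.2 with its own trend and parameter $\eta_i$. The $\eta_i$ are drawn independently from an unknown distribution $G$ on a closed ball $K\subset\{\sigma>0\}$ of positive radius. Let $\mathcal R_{N,T}$ be the minimax mean squared error for estimating $E_G(d_i)$, over all such $G$ and all trends.

**Corollary 2.1.** *(i) Under (2.3), there is a constant $C$ such that, for all $N\geq1$ and $T\geq T_0$,*
$$E\Big|N^{-1}\sum_{i=1}^N(\hat\vartheta_{i,T}-\vartheta_i)\Big|^2\leq\frac C{NT}\qquad\text{and}\qquad N\mathcal R_{N,T}\leq C.$$
*(ii) Under (2.2) with $p_1+p_2\geq1$, $N\mathcal R_{N,T}\to\infty$ as $N\to\infty$ for every fixed $T$.*

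## 3 Discussion and outlook

ARMA and exponential short-run dynamics satisfy the same regularity conditions and admit the same kind of bias expansion. Nevertheless, in the Gaussian type-II model, exact bias removal is impossible for the first and asymptotically free for the second.

Three questions remain open. First, a practical version of the estimator would require explicit tuning and a small threshold $T_0$. Secondly, the argument behind Theorem 2.1 does not rule out unbiased estimation of quantities that agree at the equivalent points, such as impulse responses. Thirdly, our construction uses the zero pre-sample values in Assumption 2.1, and we do not know whether Theorem 2.2 holds for type-I processes.

## A Appendix

Appendix A.1 collects preliminary results. Appendices A.2 to A.4 carry out the three steps of Section 2.4 for the exponential model. Appendix A.5 proves the results of Section 2.

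### A.1 Preliminary results

Put $n=p+1$ and fix an integer $r\geq r_0$. For $t\geq0$, let $e_t=\epsilon_{t+1}$, $\xi_t=e_t/\sigma$ and $y_t=\Delta_+^r\{x_{t+1}-\mu(t+1)\}$. For $r\leq t\leq T-1$, the variable $y_t=(1-L)^rx_{t+1}$ is observed and free of the trend. All our estimators are functions of these variables.

In the construction we write $\vartheta$ for $(d-r,\varphi')'$; the known integer $r$ is added back at the end. We identify sequences with their generating functions. With $\Sigma_{st}=\operatorname{Cov}(y_s,y_t)$,
$$y(z)=\psi(z)e(z),\qquad\psi(z)=\exp\{\vartheta'\ell(z)\},\qquad\sum_{s,t}\Sigma_{st}z^sw^t=\frac{\sigma^2\psi(z)\psi(w)}{1-zw}. \tag{A.1}$$
Let $\mathcal F_m=\sigma(e_0,\dots,e_{m-1})$, $\partial_t=\partial/\partial y_t$ and $\nabla u\cdot v=\sum_tv_t\,\partial_tu$. The $L^k$ norm of a random variable is $\|\cdot\|_k$. The positive constants $c$ and $C$ may change from line to line and never depend on $T$ or $m$.

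**Lemma A.1.** *Let $u$ be a function of finitely many $y_t$ whose weak derivatives of order at most two are square integrable. Then*
$$E(\nabla u\cdot Wy)=\sum_{j=1}^n\vartheta_jE\{\nabla u\cdot X_j(L)y\}.$$

*Proof.* On generating functions, $W=(1-z^2)\,d/dz-z$. For any power series $G$,
$$W(Ge)=G\,We+(1-z^2)G'e. \tag{A.2}$$
Hence $Wy-\sum_j\vartheta_jX_j(L)y=\psi(L)We$. By the chain rule and Gaussian integration by parts,
$$E\{\nabla u\cdot\psi(L)We\}=\sum_{s,t}W_{st}E\Big(e_t\frac{\partial u}{\partial e_s}\Big)=\sigma^2\sum_{s,t}W_{st}E\frac{\partial^2u}{\partial e_s\partial e_t}.$$
This vanishes because $W_{st}=-W_{ts}$. ∎

For asymptotic statements, fix a compact set $K$ of values of $\eta$ and take $r$ so large that $d-r\leq-1$ on $K$. The coefficients of $\psi$ are then absolutely summable and depend continuously on $\eta\in K$ in the norm $|G|_1=\sum_j|G_j|$. The function $f_\eta(\lambda)=\sigma^2|\psi(e^{\mathrm i\lambda})|^2$ is bounded, and it is smooth and positive on $(0,\pi]$. Let $\mathcal H=L^2([0,1]\times[0,\pi],\,d\tau\,d\lambda/\pi)$, with inner product $\langle\cdot,\cdot\rangle$.

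An *elementary form* is a sequence
$$q=T^{-1}\sum_{t=0}^{T-1}c_{t,T}\,\{G_1(L)\xi_t\}\{G_2(L)\xi_t\}.$$
Here $\max_t|c_{t,T}-c(t/T)|\to0$ for a continuous function $c$, and $G_1,G_2$ are continuous in $\eta\in K$ in the norm $|\cdot|_1$. They may also depend continuously on a further parameter in a compact set. The *symbol* of $q$ is
$$b(\tau,\lambda)=c(\tau)\operatorname{Re}\{G_1(e^{\mathrm i\lambda})G_2(e^{-\mathrm i\lambda})\}.$$
A *regular form* is a finite sum of elementary forms, and its symbol is the sum of their symbols.

**Lemma A.2.** *Let $q,\tilde q$ be regular forms with symbols $b,\tilde b$. Uniformly in the parameters, and for each $k<\infty$,*
$$Eq\to\langle b,1\rangle,\qquad T\operatorname{Cov}(q,\tilde q)\to2\langle b,\tilde b\rangle,\qquad\|q-Eq\|_k=O(T^{-1/2}).$$

*Proof.* For polynomial filters, the two limits follow from Isserlis' formula, Riemann sums and Parseval's identity. The matrix of an elementary form has operator norm at most $C|G_1|_1|G_2|_1/T$. Thus $|Eq|$ and $\{T\operatorname{Var}(q)\}^{1/2}$ are at most $C|G_1|_1|G_2|_1$, and truncating the filters gives the general case. The last claim holds because all $L^k$ norms of a centred Gaussian quadratic form are equivalent. ∎

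We say that statistics $g_T$ have *influence* $b\in C(K,\mathcal H)$ if, for some regular form $q$ with symbol $b_\eta$,
$$\sup_{\eta\in K}\sqrt T\,\|(g_T-Eg_T)-(q-Eq)\|_2\to0.$$
By Lemma A.2, a product of regular forms with symbols $b_0,\dots,b_k$ has influence
$$\sum_ib_i\prod_{j\neq i}\langle b_j,1\rangle. \tag{A.3}$$

### A.2 Multiplying an expectation by the parameter

This subsection holds for every $\eta$. Extend the process beyond $T$ and put $Y=\sup_{|z|\leq1/2}|y^{(r)}(z)|$, where $y^{(r)}$ is the $r$th derivative. The variable $Y$ is used only in bounds. All its moments are bounded on compact parameter sets.

**Lemma A.3.** *There is an integer $C_0=C_0(p,r)\geq2$ with the following property. For all $m\geq1$, $j\leq n$ and $\mathbf t\in\{0,\dots,m-1\}^{2n}$, there is a polynomial $Q_{j,\mathbf t}$ in $y_r,\dots,y_{C_0m}$, with coefficients free of $\eta$, such that*
$$E(Q_{j,\mathbf t}\mid\mathcal F_m)=\vartheta_j\,\Sigma_{t_1t_2}\cdots\Sigma_{t_{2n-1}t_{2n}},\qquad|Q_{j,\mathbf t}|\leq C_0^m\,Y^{2n}.$$

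*Proof. Step 1: a conditional moment.* Define
$$F(z_1,\dots,z_{2n})=\prod_{i<k}(1-z_iz_k)^{2r+1}\prod_{i=1}^{2n}(1-z_i)^ry^{(r)}(z_i).$$
This function is symmetric and does not involve $y_0,\dots,y_{r-1}$. By Leibniz' rule, $(1-z)^ry^{(r)}(z)=\psi(z)\zeta(z)$, where $\zeta=\sum_{k\leq r}c_k\,e^{(k)}$. The $c_k$ are polynomials in $z$ of bounded degree, and $c_r=(1-z)^r$.

Given $\mathcal F_m$, the process $e(z)$ is Gaussian. Its mean is a polynomial of degree less than $m$, and its covariance is $\sigma^2(zw)^m/(1-zw)$. Hence the conditional mean of $\zeta(z)$ is a polynomial. So is $(1-zw)^{2r+1}\operatorname{Cov}\{\zeta(z),\zeta(w)\mid\mathcal F_m\}$, which equals $\sigma^2(2r)!\,(1-z)^r(1-w)^r$ on $zw=1$. Isserlis' formula, summed over partial pairings, now gives
$$E(F\mid\mathcal F_m)=\Pi(z_1,\dots,z_{2n})\exp\Big\{\vartheta'\sum_i\ell(z_i)\Big\}.$$
Here $\Pi$ is a symmetric polynomial, with random coefficients, of degree at most $m'=m+C$ in each variable. The constant depends only on $p$ and $r$.

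Suppose that the $z_i$ are distinct and form $n$ reciprocal pairs. Every partial pairing other than this one contributes a term containing a vanishing factor $1-z_iz_k$. At such a point,
$$\Pi=\sigma^{2n}\{(2r)!\}^n\prod_i(1-z_i)^r\prod_{i<k,\ z_iz_k\neq1}(1-z_iz_k)^{2r+1}. \tag{A.4}$$
This is $\sigma^{2n}$ times a known non-zero number.

*Step 2: extrapolation to such a point.* Regard the $z_i$ as the roots of $P_a(z)=z^{2n}+a_1z^{2n-1}+\dots+a_{2n}$. By symmetry, $F$ is an analytic function $\tilde F(a)$ on a fixed neighbourhood of $a=0$, where $|\tilde F|\leq CY^{2n}$. Likewise, $\Pi$ is a polynomial in $a$ of total degree at most $m'$. The first coordinate of $\sum_i\ell(z_i)$ is $-\log P_a(1)$. By Newton's identities, the other $p$ coordinates are in one-to-one polynomial correspondence with $a_1,\dots,a_p$.

Given $w\in\mathbb C^n$ near zero, choose $a_1,\dots,a_p$ to match the power sums $w_2,\dots,w_n$. Complete them to a coefficient vector in two ways.

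- The vector $a(w)$ has $a_{n+1}=\dots=a_{2n}=0$.
- The vector $a^*(w)$ is palindromic: $a_{2n}=1$ and $a_{2n-k}=a_k$ for $1\leq k\leq p$.

In both, the middle coefficient $a_n$ is determined by $P_a(1)=e^{-w_1}$. Both vectors are analytic in $w$, and $a(0)=0$.

The roots of $P_{a^*(0)}=z^{2n}-z^n+1$ are simple and different from $\pm1$. For small $w$, the roots of $P_{a^*(w)}$ are therefore distinct and form $n$ reciprocal pairs. By (A.4), $\Pi$ equals $\sigma^{2n}\gamma(w)$ at $a^*(w)$, where $\gamma$ is analytic, non-zero, and free of $m$ and $\eta$.

Along the line $a_\tau=a(w)+\tau\{a^*(w)-a(w)\}$, we have $\sum_i\ell(z_i)=w$ for small $\tau$. Also, $\Pi$ is a polynomial in $\tau$ of degree at most $m'$, so its Taylor polynomial is exact at $\tau=1$. Therefore
$$\mathcal E(w)=\frac1{\gamma(w)}\sum_{k=0}^{m'}\frac1{k!}\frac{d^k}{d\tau^k}\tilde F(a_\tau)\Big|_{\tau=0}\qquad\text{satisfies}\qquad E\{\mathcal E(w)\mid\mathcal F_m\}=\sigma^{2n}e^{\vartheta'w}.$$
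Cauchy's estimates give $|\mathcal E(w)|\leq C^mY^{2n}$ on a fixed neighbourhood of zero. They also justify exchanging derivatives and expectations.

*Step 3: the statistics.* Let $Q_{j,\mathbf t}$ be the real part of the coefficient of $z_1^{t_1}\cdots z_{2n}^{t_{2n}}$ in
$$\frac{\partial\mathcal E}{\partial w_j}\Big(\sum_i\ell(z_i)\Big)\prod_{i=1}^n(1-z_{2i-1}z_{2i})^{-1}.$$
Its conditional mean follows from (A.1), and its bound from Cauchy's estimates.

Since $\ell(0)=0$ and $a_\tau$ vanishes at $(w,\tau)=0$, the statistic is a linear combination of Taylor coefficients of $\tilde F$ of order at most $2nm+1+m'$. Each $a_k$ is homogeneous of degree $k\leq2n$ in the roots. Thus only $y_t$ with $r\leq t\leq r+2n(2nm+1+m')$ enter. ∎

Let $m\geq m_0=r+9n+5$ and $\mathbf y=(y_r,\dots,y_{m-1})$. Define $y^\circ_t=y_t$ for $r+n\leq t<m$ and $y^\circ_t=0$ otherwise.

**Lemma A.4.** *Let $v(\mathbf y)$ be homogeneous of degree zero and smooth on $\{y^\circ\neq0\}$. Suppose that its derivatives of each order $k=0,\dots,2n$ are $O(|\mathbf y||y^\circ|^{-k-1})$. Define*
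$$\mathcal M_jv=\frac{(-1)^{n-1}}{2^n(n-1)!}\sum_{\mathbf t\in\{r,\dots,m-1\}^{2n}}Q_{j,\mathbf t}\;\partial_{t_1}\cdots\partial_{t_{2n}}\big(v\log|\mathbf y|^2\big).$$
*Then, for every $\eta$, $\mathcal M_jv$ has finite variance and $E(\mathcal M_jv)=\vartheta_jE(v)$.*

*Proof.* Put $g=v\log|\mathbf y|^2$. The subspace $\{y^\circ=0\}$ has codimension greater than $4(2n+1)$. Hence the derivatives of $g$ up to order $2n$ are weak derivatives and have finite fourth moments. This gives the finite variance.

By homogeneity, $Eg(\sqrt\tau\,\mathbf y)=Eg(\mathbf y)+E(v)\log\tau$. The density of $\sqrt\tau\,\mathbf y$ solves the heat equation with generator $\frac12\sum_{s,t}\Sigma_{st}\partial_s\partial_t$. Differentiating $n$ times at $\tau=1$ and integrating by parts,
$$(-1)^{n-1}(n-1)!\,E(v)=2^{-n}\sum_{\mathbf t}\Sigma_{t_1t_2}\cdots\Sigma_{t_{2n-1}t_{2n}}\,E(\partial_{t_1}\cdots\partial_{t_{2n}}g).$$
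The derivatives of $g$ are $\mathcal F_m$-measurable. Multiply by $\vartheta_j$ and apply Lemma A.3. ∎

### A.3 A root-$T$ consistent unbiased estimator

**Lemma A.5.** *For all sufficiently large $T$, there is a statistic $\tilde\vartheta_T$ with finite variance and mean $\vartheta$ at every $\eta$, whether or not $\eta\in K$. Each coordinate of $\tilde\vartheta_T$ has an influence in $C(K,\mathcal H)$.*

*Proof.* Let $m=\lfloor(T-1)/C_0\rfloor$ and $M=8\log C_0+16$. Choose $h\in C_c^\infty(0,1/C_0)$ with $\int h^2=1$, and put $h_t=h(t/T)$. All probability and moment bounds below are uniform on $K$.

*Step 1: a set of high probability.* For $s\in\mathbb R^n$, let $\kappa_s(z)=\sum_js_j\{X_j(z)-X_j(0)\}$. Since $X_j$ has degree $j$, the function $\operatorname{Re}\kappa_s(e^{\mathrm i\lambda})$ is a non-zero cosine polynomial with mean zero whenever $s\neq0$. By compactness of the unit sphere, there are $c_1>0$ and a finite partition of $[0,\pi]$ into intervals $B_k$ such that, for each $s$,
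$$\operatorname{Re}\kappa_s(e^{\mathrm i\lambda})\leq-c_1|s|\quad\text{on at least one }B_k. \tag{A.5}$$
Define
$$J(\lambda)=\frac1T\Big|\sum_th_ty_te^{\mathrm it\lambda}\Big|^2,\qquad J_k=\frac1\pi\int_{B_k}J,\qquad\nu=\frac{|y^\circ|^2}T,\qquad\mathcal G_\varepsilon=\{\min_kJ_k>\varepsilon\nu\}.$$
The variable $TJ_k$ is a non-negative quadratic form in $\xi_0,\dots,\xi_{T-1}$ with bounded operator norm. Its trace is at least $cT$, because $EJ\to f_\eta$ uniformly. Hence at least $cT$ of its eigenvalues exceed $c$. The lower tail of the chi-squared distribution gives $P(J_k\leq x)\leq(Cx)^{cT}$ for small $x$.

Also $T\nu\leq C\sum_{t<T}\xi_t^2$, so $P(\nu>x)\leq e^{-MT}$ for a large fixed $x$. We can therefore fix $\varepsilon>0$ such that
$$P(\mathcal G_{3\varepsilon}^c)\leq Ce^{-MT}. \tag{A.6}$$
Since $J_1\leq C\nu$, every fixed positive or negative moment of $\nu$ is bounded for large $T$.

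*Step 2: an auxiliary CSS estimator.* Let
$$\Gamma(s)=T^{-1}\sum_th_t^2\big\{e^{-\kappa_s(L)}y_t^\circ\big\}^2.$$
The commutator of multiplication by $h_t$ with a filter $G(L)$ has norm at most $CT^{-1}\sum_jj|G_j|$. Hence
$$\Gamma(s)=\frac1\pi\int_0^\pi J(\lambda)\,e^{-2\operatorname{Re}\kappa_s(e^{\mathrm i\lambda})}\,d\lambda+O(\nu/T)$$
uniformly for bounded $s$, and this expansion may be differentiated twice in $s$.

On $\mathcal G_\varepsilon$, (A.5) bounds the leading term below by $\varepsilon\nu e^{2c_1|s|}$, while $\Gamma(0)\leq C\nu$. Fix $R$ so large that $\Gamma(s)>\Gamma(0)$ for $|s|=R$. Applying (A.5) to the direction of differentiation shows that the Hessian satisfies $\Gamma''(s)\succeq c\nu I_n$ for $|s|\leq R$.

Thus, on $\mathcal G_\varepsilon$, $\Gamma$ has a unique critical point $\hat s$ in this ball, and it is interior. It is a smooth function of $y^\circ$, homogeneous of degree zero. Replacing $y^\circ$ by $\exp\{\tau X_j(L)\}y^\circ$ multiplies $\Gamma$ by a constant and translates its $j$th argument by $\tau$. Hence
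$$\nabla\hat s_i\cdot X_j(L)y^\circ=I(i=j)\quad\text{on }\mathcal G_\varepsilon. \tag{A.7}$$

Let $\chi_0$ be smooth, equal to zero on $(-\infty,2]$ and to one on $[3,\infty)$. Put $u=\hat s\prod_k\chi_0\{J_k/(\varepsilon\nu)\}$, extended by zero outside $\mathcal G_\varepsilon$. The quadratic forms $TJ_k$, $T\Gamma(s)$ and the $s$-derivatives of the latter have bounded operator norms. Implicit differentiation on $|y^\circ|=1$ therefore bounds the partial derivatives of $u$ of order $k\leq2n+1$ by $C|y^\circ|^{-k}$.

*Step 3: removal of the bias.* Define
$$v_{ij}=\nabla u_i\cdot X_j(L)y-I(i=j),\qquad\tilde\vartheta_{T,i}=\nabla u_i\cdot Wy-\sum_{j=1}^n\mathcal M_jv_{ij}.$$
Since $u$ depends only on $y^\circ$ and $\deg X_j\leq n$, the variable $v_{ij}$ is a function of $\mathbf y$, and $\tilde\vartheta_T$ is observable. Moreover, $v_{ij}$ is homogeneous of degree zero, and its derivatives of order $k\leq2n$ are bounded by $CT|\mathbf y||y^\circ|^{-k-1}$. By Lemmata A.1 and A.4, at every $\eta$ the variance of $\tilde\vartheta_T$ is finite and
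$$E\tilde\vartheta_{T,i}=\vartheta_i+\sum_j\vartheta_jEv_{ij}-\sum_j\vartheta_jEv_{ij}=\vartheta_i.$$

We next show that the correction is negligible. On $\mathcal G_{3\varepsilon}$, (A.7) gives
$$v_{ij}=\sum_{t<r+2n}\partial_t\hat s_i\,\{X_j(L)(y-y^\circ)\}_t.$$
A coordinate with $t<r+2n$ enters $\Gamma(s)$ only through coefficients of $e^{-\kappa_s(z)}$ at lags of at least $cT$. This function is entire. These coefficients and their $s$-derivatives are therefore $O(e^{-M'T})$ for every $M'$, uniformly for $|s|\leq R$. By implicit differentiation, the factor $CT$ in the bound for $v_{ij}$ improves to $Ce^{-MT}$ on $\mathcal G_{3\varepsilon}$.

Combining this with (A.6), Hölder's inequality and Lemma A.3 yields
$$\|v_{ij}\|_2+\|\mathcal M_jv_{ij}\|_2\leq T^C\,C_0^T\,e^{-MT/8}=T^Ce^{-2T}.$$

*Step 4: linearisation.* Put $U(s)=\nabla\Gamma(s)\cdot\psi(L)We$, the gradient being taken in $y$. By (A.2), (A.6), Step 3 and implicit differentiation,
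$$\tilde\vartheta_T-\vartheta=-\Gamma''(\hat s)^{-1}U'(\hat s)\,I(\mathcal G_{3\varepsilon})$$
up to an exponentially small error in $L^2$. Replacing $y^\circ$ by $y$ in $\Gamma$, $U$ and their $s$-derivatives also causes only exponentially small errors.

After this replacement, let $G=\sigma e^{-\kappa_s}\psi$ and $w_t=G(L)\xi_t$. Then $\Gamma(s)=T^{-1}\sum_th_t^2w_t^2$ is regular. By (A.2) and summation by parts,
$$U(s)=-\frac2T\sum_tt(h_t^2-h_{t-1}^2)w_tw_{t-1}-\frac2T\sum_th_t^2w_t\,\{(1-L^2)G'(L)\xi_t\}.$$
Since $(1-z^2)G'$ is a polynomial multiple of $G$, the form $U(s)$ and all its $s$-derivatives are regular. They have mean zero by Lemma A.1.

Lemma A.2 and Sobolev's inequality in $s$ now have two consequences. First, $\sup_{|s|\leq R}(|U'|+|U''|)$ is $O(T^{-1/2})$ in every $L^k$. Secondly, $\Gamma$ and its first two derivatives converge uniformly, in probability, to those of
$$\bar\Gamma(s)=\frac1\pi\int_0^\pi f_\eta(\lambda)\,e^{-2\operatorname{Re}\kappa_s(e^{\mathrm i\lambda})}\,d\lambda.$$
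This function is coercive and has a positive definite Hessian. Its minimiser $s_\eta$ is thus continuous in $\eta$, and we may assume that $R>\sup_K|s_\eta|$. It follows that $\hat s\to s_\eta$ in probability.

The bound $|\Gamma''(\hat s)^{-1}|\leq C/\nu$ supplies uniform integrability. Therefore
$$\sup_K\sqrt T\,\big\|\tilde\vartheta_T-\vartheta+\bar\Gamma''(s_\eta)^{-1}U'(s_\eta)\big\|_2\to0.$$
The last term is a vector of centred regular forms. ∎

### A.4 Unbiased estimators of zero

Let $\mathcal T\subset\mathcal H$ be the span of $1$ and the functions $\operatorname{Re}\ell_j(e^{\mathrm i\lambda})$, $j\leq n$. Consider sequences of polynomial statistics that, for all large $T$, have mean zero at every $\eta$. Let $\mathcal Z$ be the closure in $C(K,\mathcal H)$ of the linear space of their influences.

**Lemma A.6.** $C(K,\mathcal T^\perp)\subset\mathcal Z$.

*Proof. Step 1: power series with mean zero.* Take $k\geq n$ and variables $z_i,w_i$, $i=0,\dots,k$. Put
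$$\mathsf Y=\prod_iy(z_i)y(w_i),\qquad\Psi=\prod_i\psi(z_i)\psi(w_i),\qquad N_i=1-z_iw_i,$$
$$H=\prod_{i<j}(1-z_iz_j)(1-z_iw_j)(1-w_iz_j)(1-w_iw_j),\qquad B=\prod_{i\leq n}(1-z_i)(1-w_i).$$
By (A.1) and Isserlis' formula,
$$E(H\mathsf Y)=\sigma^{2k+2}\,\Psi P/(N_0\cdots N_k)$$
for a polynomial $P$ free of $\eta$. On the torus $z_i=1/w_i=e^{\mathrm i\lambda_i}$ we have $P=H$. Indeed, every pairing other than that of each $z_i$ with $w_i$ contributes a multiple of some $N_i$.

For $i\geq1$, let $\Theta_i=z_i\,\partial/\partial z_i-w_i\,\partial/\partial w_i$. We use two versions of the construction.

- In version (F), $\Theta_0$ is defined in the same way and $N_*=1$.
- In version (T), $\Theta_0=z_0\,\partial/\partial z_0$ and $N_*=N_0$.

With $\rho_i=\Theta_i\{\ell(z_i)+\ell(w_i)\}\in\mathbb C^n$, define the vector field
$$V=B\det\begin{pmatrix}\rho_0&\cdots&\rho_n\\ \Theta_0&\cdots&\Theta_n\end{pmatrix}=\sum_{i=0}^nV_i\Theta_i,$$
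where the operators are placed to the right of their cofactors. The factor $B$ makes the $V_i$ polynomials.

Since $\Theta_i\Psi=\vartheta'\rho_i\Psi$, we have $V\Psi=0$ for every $\vartheta$. In both versions, $V$ also annihilates $N_*/(N_0\cdots N_k)$. Hence every coefficient of
$$Z=P\,V(HN_*\mathsf Y)-(VP)\,HN_*\mathsf Y$$
has mean zero at every $\eta$. By Leibniz' rule,
$$Z=\sum_{i\leq n}\Theta_i(R_iN_*\mathsf Y)+RN_*\mathsf Y,\qquad R_i=PHV_i,\quad R=P\,VH-H\,VP-\sum_{i\leq n}\Theta_iR_i. \tag{A.8}$$

*Step 2: averaging the coefficients.* Choose weights $c_i\in C_c^\infty(0,1)$ and lags $l\in\mathbb Z^{k+1}$, and put $\chi(\lambda)=e^{-\mathrm il'\lambda}$. With square brackets denoting coefficient extraction, define
$$Z_T=T^{-k-1}\sum_{t_0,\dots,t_k}\ \prod_ic_i(t_i/T)\ \Big[\prod_iz_i^{t_i+l_i}w_i^{t_i}\Big]Z.$$
This statistic has mean zero and, for large $T$, involves only observed $y_t$.

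To find its influence, first replace $Z$ by $\tilde R\mathsf Y$ for a polynomial $\tilde R$. The average is then a linear combination of products of forms $T^{-1}\sum_tc_i(t/T)y_{t+a}y_{t+a'}$. These have symbols $c_if_\eta\cos\{(a-a')\lambda\}$. By (A.3), the influence $b$ is determined by
$$\langle b_\eta,g\rangle=\frac d{d\delta}\Lambda\{f_\eta(1+\delta g)\}\Big|_{\delta=0},\qquad\Lambda(f)=\int_{[-\pi,\pi]^{k+1}}\mathcal K(\lambda)\prod_if_i(\lambda_i)\frac{d\lambda_i}{2\pi}. \tag{A.9}$$
Here $f_i(\lambda)=\int_0^1c_i(\tau)f(\tau,|\lambda|)\,d\tau$, and the kernel is $\mathcal K=\chi\tilde R$, evaluated on the torus.

In version (F), $\Theta_i$ multiplies the extracted coefficient by $l_i$. On the torus it equals $-\mathrm i\,\partial/\partial\lambda_i$, so that $\Theta_i\chi=-l_i\chi$ and $VP=VH$ there. By (A.8), the influence of $Z_T$ is given by (A.9) with
$$\mathcal K=-\sum_{i\leq n}\Theta_i(\chi H^2V_i).$$

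In version (T), $\Theta_0$ multiplies the extracted coefficient by $t_0+l_0$, and $N_0$ takes a difference in $t_0$. Summation by parts turns the weight $(t_0+l_0)c_0(t_0/T)$ into $-(\tau c_0)'(t_0/T)+O(T^{-1})$. All other terms of (A.8) receive weights $O(T^{-1})$ and have zero influence. Thus (A.9) holds with
$$\mathcal K=\chi H^2V_0\qquad\text{and $c_0$ replaced by $-(\tau c_0)'$}.$$

*Step 3: a convenient family of influences.* By linearity, $\chi$ may be any trigonometric polynomial, provided that we take real and imaginary parts. The norm of the influence in $C(K,\mathcal H)$ is at most $C\sup|\mathcal K|\leq C\|\chi\|_{C^1}$. Since $\mathcal Z$ is closed, $\chi$ may be any smooth function on the torus.

Take $\chi=\prod_i\phi_i(\lambda_i)/(BH^2)$, where the $\phi_i\in C_c^\infty(0,\pi)$ have disjoint supports. The denominator does not vanish on the support of the numerator. Let $\int c_i=1$ for $i\geq1$, and also for $i=0$ in version (F).

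Put $\rho(\lambda)=2\,\frac d{d\lambda}\operatorname{Re}\ell(e^{\mathrm i\lambda})$, so that $df_\eta/d\lambda=f_\eta\,\vartheta'\rho$. In version (F), $\Lambda(f)$ is a non-zero constant multiple of
$$\det\begin{pmatrix}\int\phi_i\rho f_i\\ \int\phi_i'f_i\end{pmatrix}_{i=0,\dots,n}\ \prod_{i>n}\int\phi_if_i .$$
Add $\vartheta'$ times the upper block to the last row. At $f=f_\eta(1+\delta g)$, the entries of that row become $\delta\int(\phi_if_\eta)'g_i$, where $g_i=\int c_ig\,d\tau$. In version (T), the factor with $i=0$ vanishes at $\delta=0$.

Differentiating, we find that $\mathcal Z$ contains $\beta_\eta\prod_{i>n}\int\phi_if_\eta$, where $\beta$ is given by either of
$$\langle\beta_\eta,g\rangle=\det\begin{pmatrix}\int\phi_i\rho f_\eta\\ \int(\phi_if_\eta)'g_i\end{pmatrix}_{i=0,\dots,n}, \tag{A.10}$$
$$\langle\beta_\eta,g\rangle=\det\Big(\int\phi_i\rho f_\eta\Big)_{i=1,\dots,n}\ \iint(\tau c_0)'\,\phi_0f_\eta\,g\;d\tau\,d\lambda. \tag{A.11}$$

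*Step 4: density.* Fix $\eta$ and suppose that $g\in\mathcal H$ annihilates all these $\beta_\eta$. The coordinates of $\rho$ are analytic and linearly independent on $(0,\pi)$. For any small $\delta>0$, we can thus choose $\phi_1,\dots,\phi_n$ with disjoint supports in $(0,\delta)$ so that the determinant in (A.11) is non-zero. The function $\phi_0f_\eta$ may then be any element of $C_c^\infty(\delta,\pi)$.

As $\delta$ is arbitrary, (A.11) shows that $g$ does not depend on $\tau$. Expanding (A.10) along its first column then shows that the distributional derivative of $g$ on $(\delta,\pi)$ is a linear combination of the coordinates of $\rho$. Hence $g$ agrees there with an element of $\mathcal T$. By analyticity, that element does not depend on $\delta$, so $g\in\mathcal T$. The closed span of the $\beta_\eta$ therefore contains $\mathcal T^\perp$.

It remains to make the approximation uniform in $\eta$. Fix one $\beta$ and an open interval disjoint from the supports of $\phi_0,\dots,\phi_n$. Let the further $\phi_i$ concentrate at distinct points $\lambda_i$ of that interval. This shows that $\beta_\eta\prod_{i>n}f_\eta(\lambda_i)$ belongs to $\mathcal Z$, and by continuity the points may coincide.

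The functions $\eta\mapsto f_\eta(\lambda)$, with $\lambda$ in the interval, separate the points of $K$. By the Stone–Weierstrass theorem, $\mathcal Z$ contains $\beta$ times every continuous real function on $K$. Any $b\in C(K,\mathcal T^\perp)$ can be approximated near each point of $K$ by a finite linear combination of the $\beta$. A partition of unity completes the proof. ∎

### A.5 Proof of the main results

#### A.5.1 Proof of Theorem 2.1

Fix the trend and subtract it. The data then have density $(2\pi\sigma^2)^{-T/2}\exp(-x'\Omega_\eta x/2)$, where $\Omega_\eta=\sigma^{-2}D(\vartheta)'D(\vartheta)$. The matrix $D(\vartheta)$ is unit lower triangular, with entries that are polynomials in $\vartheta\in\mathbb R^{1+p_1+p_2}$.

Suppose that a statistic $g$ has mean $\vartheta_k$ almost everywhere on $U$. Choose $\eta_*\in U$ at which $g$ is integrable, and let
$$\mathcal D=\{\eta:\Omega_\eta-\Omega_{\eta_*}\text{ is positive definite}\}.$$
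This set has the form $\{0<\sigma<\bar\sigma(\vartheta)\}$, where $\bar\sigma$ is positive and continuous on all of $\mathbb R^{1+p_1+p_2}$. It is therefore open and connected. It meets $U$ because $\bar\sigma(\vartheta_*)=\sigma_*$.

By dominated convergence, $\int g(x)\exp(-x'\Omega x/2)\,dx$ is holomorphic on the set of complex symmetric matrices with $\operatorname{Re}\Omega\succ\Omega_{\eta_*}$. Hence $E_\eta g$ is real analytic on $\mathcal D$. By the identity theorem, $E_\eta g=\vartheta_k$ throughout $\mathcal D$.

Now compare the point with memory $d$ and zero ARMA coefficients with the following points:

- memory $d-j$, AR polynomial $(1-z)^j$ and no MA terms, for $1\leq j\leq p_1$;
- memory $d+j$, MA polynomial $(1-z)^j$ and no AR terms, for $1\leq j\leq p_2$.

With a common and sufficiently small $\sigma$, all these points belong to $\mathcal D$ and give the same distribution. Each coordinate of $\vartheta$ takes at least two values among them, which is a contradiction. ∎

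#### A.5.2 Proof of Theorem 2.2

First take $r=r_0$, $m=m_0$ and $v=1$ in Lemma A.4. This gives an estimator satisfying (i) for every $T\geq T_0=C_0m_0+1$.

Next fix a compact $K$ and $\delta>0$, and choose $r$ as in Appendix A.1. Let $b$ be the influence of the coordinate $\tilde\vartheta_{T,i}$ in Lemma A.5. Put $\ell_0=1$, and let $S_{T,0}=\sum_{t<T}(\xi_t^2-1)$ be the score for $\log\sigma$. Gaussian likelihood ratios are differentiable in $L^2$, so we may differentiate the identity $E\tilde\vartheta_{T,i}=\vartheta_i$. This gives
$$\operatorname{Cov}(\tilde\vartheta_{T,i},S_{T,j})=I(i=j),\qquad j=0,\dots,n.$$

For $j\neq1$, $S_{T,j}/T$ is a centred regular form with symbol $\operatorname{Re}\ell_j$. For $j=1$, truncating $\ell_1$ at lag $k$ gives a regular form and an error with variance at most $T^{-1}\sum_{t>k}t^{-2}$. The covariance formula of Lemma A.2 therefore extends to all the scores. It follows that $2\langle b_\eta,\operatorname{Re}\ell_j\rangle=I(i=j)$.

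For $j,k\geq1$, we have $2\langle\operatorname{Re}\ell_j,\operatorname{Re}\ell_k\rangle=A_{jk}$ and $\langle\operatorname{Re}\ell_j,1\rangle=0$. Consequently,
$$b-(A^{-1}\operatorname{Re}\ell)_i\in C(K,\mathcal T^\perp).$$
By Lemma A.6, there are polynomial statistics $Z_{T,i}$, with mean zero at every $\eta$, whose influence is uniformly within $\delta$ of this difference. For large $T$, the estimator $\tilde\vartheta_T-Z_T$ satisfies (i), and
$$\limsup_{T\to\infty}\,\sup_K\,T\,E\big|\tilde\vartheta_T-Z_T-\vartheta-T^{-1}A^{-1}S_T\big|^2\leq2n\delta^2.$$

Add $r$ to the first coordinate to return to the original parameter. Let $K_j=\{|\vartheta|\leq j,\ j^{-1}\leq\sigma\leq j\}$. For each $j$, we have obtained estimators that satisfy (i) and make the supremum in (ii) over $K_j$ at most $1/j$ for all $T\geq T_j$. We may take $T_0<T_1<T_2<\cdots$. Use the $j$th estimator for $T_j\leq T<T_{j+1}$, and the estimator of the first paragraph for $T_0\leq T<T_1$. This proves (i) and the display in (ii).

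Finally, the law of $S_T$ is free of $\eta$, and $\operatorname{Var}(S_T)/T\to A$. Every fixed linear combination of its coordinates is a centred quadratic form in standard Gaussian variables, with operator norm $O(\log T)=o(\sqrt T)$. Diagonalisation and Lyapunov's theorem give $S_T/\sqrt T\to_DN(0,A)$, and the remaining assertions follow. ∎

#### A.5.3 Proof of Corollary 2.1

(i) On $K$, the densities of the detrended data are bounded by a multiple of a single model density with large $\sigma$. For each $T$, Theorem 2.2(i) thus implies that the variance of $\hat\vartheta_T$ is bounded on $K$. Together with Theorem 2.2(ii), this gives $\sup_KE|\hat\vartheta_T-\vartheta|^2\leq C/T$ for all $T\geq T_0$. The estimation errors are independent across units and have mean zero, which proves the first bound. The second follows because the $d_i$ are independent and bounded.

(ii) The argument follows van der Vaart (1991). Set the trends to zero. Let $G_0$ be uniform on $K$, let $p_\eta$ be the density of one series, and put $p_0=\int p_\eta\,dG_0$. For bounded $h$ with $\int h\,dG_0=0$, define $\mathcal Ah=p_0^{-1}\int h\,p_\eta\,dG_0$.

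Suppose that $|\int\vartheta_1h\,dG_0|\leq C\|\mathcal Ah\|_{L^2(p_0)}$ for all such $h$. The Riesz representation theorem and Fubini's theorem then give $g\in L^2(p_0)$ with $\int h\,(E_\eta g-\vartheta_1)\,dG_0=0$ for all such $h$. Hence $E_\eta g-d$ is constant almost everywhere, contrary to Theorem 2.1.

For every $C_1$, there is therefore an $h$ with $\|\mathcal Ah\|_{L^2(p_0)}\leq1$ and $\int\vartheta_1h\,dG_0\geq C_1$. For large $N$, $G_1=(1+N^{-1/2}h)G_0$ is a probability distribution. The means of $d_i$ under $G_0$ and $G_1$ differ by at least $C_1N^{-1/2}$. The chi-squared divergence between the two laws of the panel is at most $(1+N^{-1})^N-1\leq e-1$.

If an estimator has mean squared error at most $\varrho^2$ under both laws, the Cauchy–Schwarz inequality gives $C_1N^{-1/2}\leq(2+\sqrt{e-1})\,\varrho$. Since $C_1$ is arbitrary, $N\mathcal R_{N,T}\to\infty$. ∎
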